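# On the Divergence of Gradient Descent Caused by Residual Connections in Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual connections are credited with making Transformers easier to train, and recent theory supports this view when the feedforward network can memorize the data. We ask whether a residual connection can instead be the reason that gradient descent fails. For a single-layer Transformer with all weights trained, we show that it can, and that the sign of the determinant of the value matrix decides the outcome. Near an explicit hypersurface of teacher models there are exactly three behaviors in the training time $\tau$: linear convergence, decay of the loss at the sharp rate $\tau^{-1/2}$, and divergence toward a suboptimal loss level at the sharp rate $\tau^{-1/3}$. A trainable skip matrix restores linear convergence in all three cases. For the population loss, no feedforward network of any width or depth removes the obstruction. Moreover, every sufficiently small initialization is led into a suboptimal valley by half of the teacher Transformers near average pooling.

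**Index Terms.** Transformer, residual connections, gradient descent, spurious valleys, convergence rate.

## I. Introduction

Each attention layer of a Transformer [1] adds its input to its output. The usual justification is that attention alone drives the token matrix toward rank one [2], [3]. In other architectures, skip connections are known to remove spurious critical points [4] and to connect otherwise separate minima [5].

The optimization theory of shallow Transformers includes convergence guarantees for overparameterized models [6]–[8], examples of bad local minima [7], [9], and a tight $1/t$ rate for position-only attention without a residual connection [10]. Closest to this work, Qin, Zhou, Jiang and Zhu [11] treat softmax attention, a feedforward network and residual connections together. They obtain a local linear rate and attribute it to the conditioning that the residual connection provides. Their gradient lower bound needs the hidden features of all training tokens to be linearly independent, so the network needs at least one neuron per token.

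When the data are too numerous to memorize, the model must learn how much of each token to retain relative to its context. The skip has a fixed weight, so the model can retain less only by enlarging the attention branch. This raises a question that appears to be unexamined: *can gradient descent turn the residual connection down, switch it off, or reverse it, when the task requires this?*

The answer involves minima at infinity, which are known in other settings. They occur in fully connected networks [12]–[14] and in sparse linear networks [15]. Kranz et al. [13] prove that gradient flow diverges for targets outside the model class, without matching rates. Martinelli et al. [14] study channels to infinity through expansions and experiments, and their loss expansion has the same scaling as our critical case. Razin and Cohen [16] use the sign of a determinant, conserved under balanced initialization, to force divergence in matrix completion. Mijoski and Karbevski [17] ask whether a feedforward block can absorb its own skip, which concerns representation rather than training.

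**Our contribution:** We answer the question for the architecture of [11].

- On finite data, we classify the local behavior of gradient descent, with matching upper and lower rates in both divergent cases (Theorem 1). The fixed skip is the cause of the divergence (Proposition 1).
- For the population loss, we prove a global barrier that is uniform over all token-wise readouts (Theorem 2).
- We show that gradient descent from small initialization ends up on the wrong side of this barrier for an open set of exactly representable targets (Theorem 3).

To our knowledge, this is the first proof that the residual connection can destroy linear convergence in a Transformer.

### A. Notation

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\sigma_{\min}$ is the smallest singular value. Vectors and tuples of matrices carry the Euclidean norm. Tokens are row vectors. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on the iteration.

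## II. Problem Setting

Let $X\in\mathbb R^{M\times d}$ with $M,d\ge2$. The model is
$$
Z=S_A(X)XW_V+\beta X,\qquad F_\Theta(X)=\big(\phi_r(ZW_1)W_2+Z\big)W_U. \tag{1}
$$
Here $S_A(X)$ is the row-wise softmax of $XAX^\top$, with $A=W_QW_K^\top/\sqrt{d_{QK}}$, and $\phi_r$ acts entrywise. The parameter $\Theta$ consists of $W_Q,W_K\in\mathbb R^{d\times d_{QK}}$ with $d_{QK}\ge d$, of $W_V,W_U\in\mathbb R^{d\times d}$, and of $W_1,W_2^\top\in\mathbb R^{d\times d_1}$. The residual coefficient $\beta>0$ is fixed, and $\beta=1$ is the model of [11].

- **Reduced parameters.** For invertible $W_V$, put
$$
\xi(\Theta)=(A,E,B_1,B_2,B_U)=\big(A,\ \beta W_V^{-1},\ W_VW_1,\ W_2W_V^{-1},\ W_VW_U\big).
$$
Then $F_\Theta=G_{\xi(\Theta)}$, where
$$
H=S_A(X)X+XE,\qquad G_\xi(X)=\big(\phi_r(HB_1)B_2+H\big)B_U. \tag{2}
$$

- **Effective residual matrix.** The matrix $E$ is the weight of a token relative to its context. Every $\xi$ with invertible $E$ comes from some $\Theta$, and $\det E$ has the sign of $\det W_V$.

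- **The wall.** Formula (2) remains smooth on the hypersurface $\{\det E=0\}$, which we call the wall. The parameters $\xi(\Theta)$ approach it only as $\|W_V\|\to\infty$. Transformers without the attention residual lie on it, at $E=0$.

A teacher $\xi^\star$ produces labels $Y_p=G_{\xi^\star}(X_p)$ for $p=1,\dots,P$. The loss is
$$
L(\Theta)=\frac12\sum_{p=1}^P\|F_\Theta(X_p)-Y_p\|_F^2 .
$$
We write $\ell(\xi)$ for the same loss with $G_\xi$ in place of $F_\Theta$, so that $L=\ell\circ\xi$. If $\det E^\star\neq0$, the teacher is itself of the form (1), and $\min L=0$.

## III. Convergence Analysis

All six matrices are trained by gradient descent (GD):
$$
\Theta^{(t+1)}=\Theta^{(t)}-\mu_t\nabla L(\Theta^{(t)}),\qquad L_t=L(\Theta^{(t)}),\qquad \tau_t=1+\sum_{j<t}\mu_j .
$$
We work near a point $\xi^\circ$ of the wall.

**Assumption 1.** The activation is smooth, $A^\circ$ and $B_U^\circ$ are invertible, and the differential of $\xi\mapsto(G_\xi(X_p))_{p\le P}$ is injective at $\xi^\circ$.

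With enough data this holds generically, whatever $E^\circ$ is. The next lemma covers tanh, softplus and GELU, among others.

**Lemma 1.** *Let $\phi_r$ be real analytic on $\mathbb R$ and not a polynomial. Suppose that $A^\circ$, $B_U^\circ$ and $I+\phi_r'(0)B_1^\circ B_2^\circ$ are invertible, that the columns of $B_1^\circ$ are nonzero and pairwise nonparallel, and that the rows of $B_2^\circ$ are nonzero. If $P\ge3d^2+2dd_1$, then Assumption 1 holds for almost all $(X_1,\dots,X_P)$.*

**Theorem 1.** *Let Assumption 1 hold with $r=\operatorname{rank}E^\circ<d$, and fix $\beta,\bar\lambda>0$. There are $\varepsilon,\eta,c,C>0$ with the following property. Suppose that $\xi^\star$ and $\xi(\Theta^{(0)})$ lie within $\varepsilon$ of $\xi^\circ$, that $\|W_Q^{(0)}\|,\|W_K^{(0)}\|\le\bar\lambda$, and that*
$$
0<\mu_t\le\frac{\eta}{1+\|W_V^{(t)}\|^2},\qquad \tau_t\to\infty. \tag{3}
$$

*(a) If $r=d-1$ and $\det E^\star\det W_V^{(0)}>0$, then $\Theta^{(t)}$ converges to a global minimizer, and there is $\alpha>0$ such that*
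$$L_{t+1}\le(1-\mu_t\alpha)L_t .$$

*(b) If $\operatorname{rank}E^\star=r$, then*
$$L_t\asymp\tau_t^{-1/2},\qquad \|W_V^{(t)}\|\asymp\tau_t^{1/4}.$$

*(c) If $r=d-1$ and $\det E^\star\det W_V^{(0)}<0$, then $L_t$ decreases to a limit with $c\,\sigma_{\min}^2(E^\star)\le L_\infty\le C\sigma_{\min}^2(E^\star)$, and*
$$L_t-L_\infty\asymp\tau_t^{-1/3},\qquad \|W_V^{(t)}\|\asymp\tau_t^{1/3}.$$

Theorem 1 is proved in Appendix B and Lemma 1 in Appendix F. At a generic point of the wall, $r=d-1$, and the three cases are exhaustive. Case (b) with $r=0$ covers teachers that have no attention residual.

Condition (3) is the usual inverse-smoothness rule, since the $W_U$ block of the Hessian has norm of order $\|W_V\|^2$. The largest allowed steps do give $\tau_t\to\infty$, because bounded $\tau_t$ would keep $W_V$ bounded by Lemma 2(i). With those steps, the rates in (b) and (c) become $t^{-1/3}$ and $t^{-1/5}$ in the iteration count.

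The singular values of the weights cannot distinguish (a) from (c). Let $u$ be the left singular vector of $E^{(0)}$ for its smallest singular value, and put $T=I-2uu^\top$. Replace $(W_V,W_1,W_2,W_U)$ by $(W_VT,TW_1,W_2T,TW_U)$. This preserves all their singular values and moves $\xi$ by only $2\sigma_{\min}(E^{(0)})$. If the first initialization is within $\varepsilon/3$ of $\xi^\circ$, both are admissible, and exactly one of them converges.

### A. The Role of the Residual Connection

Changing only the skip removes both the slowdown and the trap.

**Proposition 1.** *In the setting of Theorem 1, with $\varepsilon,\eta$ small enough, replace $\beta X$ in (1) by $XW_R$ and keep the same $\Theta^{(0)}$. Suppose that either*

*(i) $W_R$ is also trained, starting from $\beta I$; or*

*(ii) $E^\circ=E^\star=0$ and the skip is deleted, that is, $W_R\equiv0$.*

*Then GD converges to a point of zero loss, and $L_{t+1}\le(1-\mu_t\alpha)L_t$ for some $\alpha>0$.*

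The proof is in Appendix C. In particular, on labels from a teacher without the attention residual, the same initial weights converge linearly without the skip and at rate $\tau^{-1/2}$ with it.

### B. A Barrier That No Feedforward Network Removes

A wider feedforward network might be expected to cancel the unwanted part of the residual. For the population loss, it cannot. Consider
$$
\mathcal L=\tfrac12\,\mathbb E\,\big\|\Psi\big(S_A(X)XW_V+XW_R\big)-\Psi^\star\big(S_{A^\star}(X)X+XE^\star\big)\big\|_F^2 ,
$$
where the readouts $\Psi,\Psi^\star:\mathbb R^d\to\mathbb R^d$ are Borel maps applied to each row. The student readout $\Psi$ may have any width, depth, activation or normalization.

**Theorem 2.** *Let $M\ge3$, let $X$ have a density bounded below near $0$, and fix $R,\kappa>0$. There is $c_0>0$ with the following property. Suppose that $\|A^\star\|_F,\|E^\star\|_F\le R$, and that $\|\Psi^\star(h)-\Psi^\star(h')\|\ge\kappa\|h-h'\|$ whenever $\|h\|,\|h'\|\le\kappa$. Then, for all $A,W_V,W_R$ and $\Psi$,*
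$$
\mathcal L\ge c_0\min\big\{1,\ \|A-A^\star\|_F^2+\|W_RW_V^{-1}-E^\star\|_F^2\big\}, \tag{4}
$$
*where the minimum is read as $1$ if $W_V$ is singular.*

**Corollary 1.** *In Theorem 2, take $W_R=\beta I$.*

*(i) On a continuous path of parameters with $\mathcal L<c_0$, the sign of $\det W_V$ is constant. If it is opposite to the sign of $\det E^\star$, then $\mathcal L\ge c_0\sigma_{\min}^2(E^\star)$ on the whole path. This remains true if the student's input passes through a trainable $d\times d$ embedding. For even $d$, it also remains true if $\beta$ is trained.*

*(ii) Let $\det E^\star=0$. Every GD run with $\mu_t\le1$, $\tau_t\to\infty$ and $\mathcal L_{t+1}\le\mathcal L_t-\frac{\mu_t}2\|\nabla\mathcal L(\Theta^{(t)})\|^2$ satisfies*
$$\limsup_{t\to\infty}\sqrt{\tau_t}\,\mathcal L_t\ge c\beta\sqrt{c_0},$$
*where $c>0$ is an absolute constant.*

Both results are proved in Appendix D. By part (ii), no feedforward network improves the exponent $1/2$, and the lower bound grows with the residual coefficient.

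### C. Failure from Small Initialization

The next result does not assume that training starts near the teacher. Let $\xi^{\rm avg}=(0,0,0,0,I)$, which is average pooling: $G_{\xi^{\rm avg}}(X)=\frac1M\mathbf 1\mathbf 1^\top X$. We allow any $1$-Lipschitz activation, including ReLU, with gradients computed by backpropagation using $|\phi_r'|\le1$.

**Theorem 3.** *Let $M\ge3$, let $X$ have independent standard Gaussian entries, and let $c_0$ be the constant of Theorem 2 for $R=1$ and $\kappa=1/2$. For every $\beta>0$ and all widths $d_1$ and $d_{QK}\ge d$, there are $\varepsilon,T>0$ with the following property. If*
$$\|\xi^\star-\xi^{\rm avg}\|\le\varepsilon,\qquad\|\Theta^{(0)}\|\le\varepsilon,\qquad0<\mu\le\varepsilon,$$
*then $\lceil T/\mu\rceil$ GD steps of size $\mu$ on the population loss of (1) reach a point with $\mathcal L<c_0$ and $\det W_V>0$.*

*Consequently, if $\det E^\star<0$, every continuous continuation that keeps $\mathcal L<c_0$ satisfies $\mathcal L\ge c_0\sigma_{\min}^2(E^\star)>0$ forever, although $\min\mathcal L=0$.*

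The proof is in Appendix E. Such continuations include gradient flow and any method whose loss does not increase along its steps. Negating one row of $E^\star$ shows that the teachers with $\det E^\star<0$ fill exactly half of the ball by volume. For odd $d$, one of them is $Y=\frac1M\mathbf 1\mathbf 1^\top X-\delta X$ with small $\delta>0$.

## IV. An Exactly Solvable Example

Theorems 1 and 3 concern teachers near the wall. Under uniform attention, the regime in which [11] illustrates the benefit of the residual connection, the valley exists for every generic linear teacher, and its constants are explicit.

**Proposition 2.** *Let $X$ be standard Gaussian, and freeze the attention matrix at $\frac1M\mathbf 1\mathbf 1^\top$. Let $Y=(\frac1M\mathbf 1\mathbf 1^\top XV^\star+\beta X)U^\star$, with $U^\star$ and $\beta I+V^\star$ invertible. Put $\omega=(M-1)\beta^2$ and*
$$
\mathcal L_{\rm trap}=\frac\omega2\sigma_{\min}^2(U^\star)\ <\ \mathcal L_{\rm bar}=\frac12\sigma_{\min}^2\begin{pmatrix}\sqrt\omega\,U^\star\\(\beta I+V^\star)U^\star\end{pmatrix}.
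$$
*There is an open set $\mathcal V$ of value matrices such that, for every readout, $\mathcal L>\mathcal L_{\rm trap}$ on $\mathcal V$ and $\mathcal L\ge\mathcal L_{\rm bar}$ on $\partial\mathcal V$. The infimum over $\mathcal V$ and linear readouts equals $\mathcal L_{\rm trap}$.*

*Proof.* Split $X$ into $\frac1M\mathbf 1\mathbf 1^\top X$ and the orthogonal remainder. For value matrix $V$ and linear readout $U$, this gives
$$
\mathcal L=\frac\omega2\|U-U^\star\|_F^2+\frac12\|(\beta I+V)U-(\beta I+V^\star)U^\star\|_F^2. \tag{5}
$$
Corresponding rows of $Z$ and $Y$ are jointly centered Gaussian, with the same law in every position. The best readout is therefore linear. It is the unique minimizer $U(V)$ of (5), which is continuous in $V$. Let $\mathcal V=\{V:\det U(V)\det U^\star<0\}$.

If $U$ is singular, testing (5) on a unit null vector gives $\mathcal L\ge\mathcal L_{\rm bar}$. This covers $\partial\mathcal V$. For $V\in\mathcal V$, the open segment from $U^\star$ to $U(V)$ contains a singular matrix. Hence $\|U(V)-U^\star\|_F>\sigma_{\min}(U^\star)$ and $\mathcal L>\mathcal L_{\rm trap}$.

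Finally, obtain $U_\delta$ from $U^\star$ by replacing its smallest singular value with $-\delta$, and choose $V_\delta$ to annihilate the second term of (5). The loss tends to $\mathcal L_{\rm trap}$ as $\delta\downarrow0$. Once it is below $\mathcal L_{\rm bar}$, convexity shows that the segment from $U_\delta$ to $U(V_\delta)$ contains no singular matrix. Thus $V_\delta\in\mathcal V$. ∎

## V. Conclusion

A fixed residual connection places a hypersurface of well-behaved models at infinity in parameter space. Near this hypersurface, GD reaches a teacher on its own side linearly, approaches a teacher on the hypersurface at rate $\tau^{-1/2}$, and never reaches a teacher on the other side. Enlarging the feedforward network does not remove the obstruction for the population loss, whereas training the skip matrix removes it locally.

The results concern one layer and one head. Theorem 1 is local and needs a smooth activation, and the constant $c_0$ comes from a compactness argument. Steps large enough to cross the barrier are not covered.

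## Appendix A. Gradient Derivations

Write $V=W_V$, $g=\|\nabla L\|$ and $\Gamma=(\Gamma_A,\Gamma_E,\Gamma_1,\Gamma_2,\Gamma_U)=\nabla\ell(\xi(\Theta))$. The differentials of the reduced parameters are
$$
\begin{aligned}
dE&=-E\,dV\,V^{-1},&dB_1&=dV\,W_1+V\,dW_1,\\
dB_2&=(dW_2-B_2\,dV)V^{-1},&dB_U&=dV\,W_U+V\,dW_U.
\end{aligned} \tag{6}
$$
The chain rule gives
$$
\begin{aligned}
&\nabla_{W_Q}L=\Gamma_AW_K/\sqrt{d_{QK}},\qquad\nabla_{W_K}L=\Gamma_A^\top W_Q/\sqrt{d_{QK}},\\
&\nabla_{W_1}L=V^\top\Gamma_1,\qquad\nabla_{W_2}L=\Gamma_2V^{-\top},\qquad\nabla_{W_U}L=V^\top\Gamma_U,\\
&\nabla_VL=-E^\top\Gamma_EV^{-\top}+\Gamma_1W_1^\top-B_2^\top\Gamma_2V^{-\top}+\Gamma_UW_U^\top .
\end{aligned} \tag{7}
$$

## Appendix B. Proof of Theorem 1

The constants $c,C$ may change from line to line. They do not depend on $\varepsilon$, $\eta$, $\xi^\star$, $\Theta^{(0)}$ or $t$. Lemmas 2–4 are in Appendix G.

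The Hessian of $\ell$ is the Gram matrix of the Jacobian plus $O(\|\xi-\xi^\star\|)$. By Assumption 1, there is a closed ball $\mathcal B$ about $\xi^\circ$ on which $cI\preceq\nabla^2\ell\preceq CI$ for all $\xi^\star\in\mathcal B$. Hence, on $\mathcal B$,
$$
c\|\xi-\xi^\star\|^2\le\ell\le C\|\xi-\xi^\star\|^2,\qquad c\,\ell\le\|\nabla\ell\|^2\le C\ell. \tag{8}
$$
Let $s_1\ge\dots\ge s_d$ be the singular values of $E$. Shrink $\mathcal B$ so that $\sigma_{\min}(A),\sigma_{\min}(B_U)\ge c$ on it and, if $r\ge1$, also $s_r-s_{r+1}\ge c$. Whenever $\xi(\Theta)\in\mathcal B$, the matrices $V^{-1}=E/\beta$, $W_1$ and $W_U$ have norm at most $C$, and $\|V\|\ge c$.

**Step I: Descent.** We show by induction that $\|\xi(\Theta^{(t)})-\xi^\circ\|\le C\varepsilon$, that $\|W_Q^{(t)}\|,\|W_K^{(t)}\|\le C$, that $\det V$ keeps its sign, and that
$$
L_{t+1}\le L_t-\tfrac12\mu_tg_t^2. \tag{9}
$$

By (7), $g\le C\|V\|$, so a step has length at most $C\eta/\|V\|$. For small $\eta$, the matrices $V^{-1},W_1,W_U,W_Q,W_K$ stay bounded along the step. So does $B_2$, whose increment is $(\delta W_2-B_2\,\delta V)(V+\delta V)^{-1}$. In particular, $\det V$ does not vanish.

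Along the step, (6) shows that the first derivative of $\Theta\mapsto\xi$ is at most $C\|V\|$ and the second is at most $C$. Thus $\xi$ moves by at most $C\eta$ and stays in $\mathcal B$, and $\|\nabla^2L\|\le C\|V\|^2$. Taylor's theorem and (3) give (9). Since $L_{t+1}\le L_0\le C\varepsilon^2$, (8) restores the bound on $\xi$.

For $W_Q$ and $W_K$ we use the balancing argument of [18]. Let $D=W_Q^\top W_Q-W_K^\top W_K$. By (7), the first-order terms in its increment cancel. Its total change is therefore at most $\sum_j\mu_j^2g_j^2\le2\eta L_0\le1$. The identity
$$(W_QW_Q^\top)^2=W_QDW_Q^\top+d_{QK}AA^\top$$
gives $\|W_Q\|^4\le(\bar\lambda^2+1)\|W_Q\|^2+d_{QK}\|A\|^2$. The resulting bound depends only on $\bar\lambda$, $d_{QK}$ and $\mathcal B$. The same holds for $W_K$, which closes the induction.

Lemma 2(i) now gives $\|V^{(t)}\|\le\|V^{(0)}\|+\sqrt{2L_0\tau_t}$. Hence
$$
\|V^{(t)}\|^2\le C\varepsilon^2\tau_t\qquad\text{for all large }t. \tag{10}
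$$

**Step II: Lower bounds on the gradient.** By (7), the norms of $\Gamma_1$, $\Gamma_U$ and $\Gamma_2V^{-\top}$ are at most $Cg$. The same holds for $\Gamma_A$, because $\Gamma_AA^\top=(\nabla_{W_Q}L)W_Q^\top$. The last line of (7) then gives $\|E^\top\Gamma_EE^\top\|\le Cg$.

Take a singular value decomposition $E=\sum_is_iu_iv_i^\top$, and put $\gamma_{ij}=u_i^\top\Gamma_Ev_j$. We have shown that $s_is_j|\gamma_{ij}|\le Cg$. Write $\Gamma=\Gamma_\parallel+\Gamma_\perp$, where $\Gamma_\perp=\sum_{i,j>r}\gamma_{ij}u_iv_j^\top$ lies in the $E$ component. If $\min(i,j)\le r$, then $s_is_j\ge cs_d=c\beta/\|V\|$. Therefore
$$
\|\Gamma_\parallel\|\le C\|V\|g,\qquad s_i^2|\gamma_{ii}|\le Cg\quad(1\le i\le d). \tag{11}
$$

**Step III: Proof of (b).** Put $\delta=\xi-\xi^\star$. Let $\Pi$ and $\Pi'$ project orthogonally onto the spans of $(u_i)_{i>r}$ and $(v_i)_{i>r}$. Since $E^\star$ has rank $r$, we have $s_{r+1}\le\|\delta\|$, and so $\|\Pi E^\star\|,\|E^\star\Pi'\|\le2\|\delta\|$. The pseudoinverse $(E^\star)^+$ has norm at most $C$, which gives
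$$\|\Pi E^\star\Pi'\|=\|(\Pi E^\star)(E^\star)^+(E^\star\Pi')\|\le C\|\delta\|^2 .$$
By convexity, (8) and (11),
$$
\begin{aligned}
L\le\langle\Gamma,\delta\rangle&=\langle\Gamma_\parallel,\delta\rangle+\sum_{i>r}s_i\gamma_{ii}-\langle\Gamma_\perp,\Pi E^\star\Pi'\rangle\\
&\le C\|V\|g\,L^{1/2}+Cg^{1/2}L^{1/4}+CL^{3/2}.
\end{aligned}
$$
The middle term uses $s_i|\gamma_{ii}|=(s_i^2|\gamma_{ii}|)^{1/2}|\gamma_{ii}|^{1/2}$. For small $\varepsilon$ the last term is at most $L/2$, so
$$g^2\ge c\min\{L/\|V\|^2,\ L^3\}.$$

By (10), for small $\varepsilon$ we eventually have $c/\|V^{(t)}\|^2\ge4/\tau_t$. Lemma 2(iii) with $a=1/2$ gives $L_t\lesssim\tau_t^{-1/2}$, and Lemma 2(ii) gives $\|V^{(t)}\|\lesssim\tau_t^{1/4}$. Since $E^\star$ is singular,
$$\beta/\|V\|=s_d\le\|\delta\|\le C\sqrt L .$$
Combined with the two upper bounds, this gives both lower bounds.

**Step IV: Proof of (c).** From now on $r=d-1$. Define the signed distance to the wall,
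$$s(\xi)=\operatorname{sign}(\det V^{(0)})\,\frac{\det E}{s_1\cdots s_{d-1}} .$$
The gap $s_{d-1}-s_d\ge c$ makes $s$ smooth on $\mathcal B$, with $\|\nabla s\|=1$ and $\|\nabla^2s\|\le C$. At every iterate,
$$s=s_d=\beta/\|V\|>0,\qquad\nabla s=u_dv_d^\top,\qquad\Gamma=\Gamma_\parallel+\gamma\nabla s,$$
where $\gamma=\gamma_{dd}$.

In case (c), $s(\xi^\star)<0$. Let $\xi^\dagger$ minimize $\ell$ on $\mathcal B\cap\{s\ge0\}$, and put $L^\dagger=\ell(\xi^\dagger)$. The distance from $\xi^\star$ to this set is $\sigma_{\min}(E^\star)\le\varepsilon$. By (8),
$$c\,\sigma_{\min}^2(E^\star)\le L^\dagger\le C\sigma_{\min}^2(E^\star),$$
and $\xi^\dagger$ is interior to $\mathcal B$. The only critical point of $\ell$ in $\mathcal B$ is $\xi^\star$. Hence $s(\xi^\dagger)=0$, and $\nabla\ell(\xi^\dagger)=\lambda\nabla s(\xi^\dagger)$ with $0<\lambda\le C\varepsilon$.

For small $\varepsilon$, the function $q=\ell-L^\dagger-\lambda s$ is strongly convex on $\mathcal B$, with minimum $0$ at $\xi^\dagger$. At an iterate, put $\delta=\xi-\xi^\dagger$ and $\Delta=L-L^\dagger$. Then
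$$
\Delta=q+\lambda s\ge c\|\delta\|^2+\lambda\beta/\|V\|. \tag{12}
$$
We have $q\le\langle\nabla q,\delta\rangle$, $\langle\nabla s,\delta\rangle=s+O(\|\delta\|^2)$ and $|\gamma|+\lambda\le C\varepsilon$. It follows that
$$
\Delta\le\langle\Gamma_\parallel,\delta\rangle+\gamma s+C\varepsilon\|\delta\|^2\le C\|V\|g\sqrt\Delta+\gamma s+\Delta/2 .
$$
Thus either $g^2\ge c\Delta/\|V\|^2$ or $\gamma s\ge\Delta/4$. In the second case, (11) gives $\Delta^2\le16|\gamma|\cdot s^2|\gamma|\le Cg$. Hence
$$g^2\ge c\min\{\Delta/\|V\|^2,\ \Delta^4\}.$$
Using (10) and Lemma 2 with $a=1/3$, we obtain $\Delta_t\lesssim\tau_t^{-1/3}$ and $\|V^{(t)}\|\lesssim\tau_t^{1/3}$. In particular, $L_\infty=L^\dagger$. Both lower bounds follow from (12).

**Step V: Proof of (a).** Now $s^\star=s(\xi^\star)>0$, and we must rule out escape toward the wall. We claim that
$$
s\gamma\le-cs\sqrt L+C'g, \tag{13}
$$
where $C'$ may depend on $s^\star$. Since $|\gamma|\le C\sqrt L$, it suffices to show that either $\gamma\le-c\sqrt L$ or $s\sqrt L\lesssim g$.

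If $s\ge s^\star$, then (8) and (11) give $\sqrt L\le C\|\Gamma\|\lesssim g$. If $s<s^\star$, put $\delta=\xi-\xi^\star$. Then
$$L\le\langle\Gamma,\delta\rangle\le\|\Gamma_\parallel\|\|\delta\|-\gamma(s^\star-s)+CL^{3/2}.$$
Since $0<s^\star-s\le\|\delta\|\le C\sqrt L$, either $\gamma\le-c\sqrt L$ or $\sqrt L\le C\|\Gamma_\parallel\|\le Cg/s$. This proves (13).

Let $N=\|V\|_F^2+\|W_2\|_F^2$. By (7) and Step II,
$$
\langle V,\nabla_VL\rangle+\langle W_2,\nabla_{W_2}L\rangle=-\langle\Gamma_E,E\rangle+\langle\Gamma_1,B_1\rangle+\langle\Gamma_U,B_U\rangle=-s\gamma+O(g).
$$
As $\mu g\le C$, one step increases $N$ by at most $2\mu s\gamma+C\mu g$. Summing, with (13) and Lemma 2(i), gives
$$
N_t+c\sum_{j<t}\mu_js^{(j)}\sqrt{L_j}\lesssim\sqrt{\tau_t}.
$$
The first term shows that $s^{(j)}\ge\beta N_j^{-1/2}\gtrsim\tau_t^{-1/4}$ for $j\le t$. The second then shows that $(\tau_t-1)\tau_t^{-1/4}\sqrt{L_t}\lesssim\sqrt{\tau_t}$, so $L_t\to0$.

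Consequently $s^{(t)}\to s^\star$, and $V^{(t)}$ is bounded. Now (8) and (11) give $g_t^2\gtrsim L_t$, and (9) gives the linear rate. By Lemma 2(ii) the trajectory has finite length, so it converges to a point of zero loss. ∎

## Appendix C. Proof of Proposition 1

Define $E=W_RV^{-1}$. The formulas (7) remain valid, and in case (i) we also have $\nabla_{W_R}L=\Gamma_EV^{-\top}$. In case (ii), restrict $\ell$ to the slice $E=0$, which contains $\xi^\star$. Step I of Appendix B applies once we add $\|V^{-1}\|\le C$ to the induction.

For every invertible $T$, the loss is invariant under
$$(W_R,V,W_2,W_1,W_U)\mapsto(W_RT,\ VT,\ W_2T,\ T^{-1}W_1,\ T^{-1}W_U).$$
Hence the first-order terms cancel in the increment of
$$D'=W_R^\top W_R+V^\top V+W_2^\top W_2-W_1W_1^\top-W_UW_U^\top .$$
As before, its total change is at most $1$. Initially $W_1$ and $W_U$ are bounded, so $D'\succeq-CI$ throughout.

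Evaluate this inequality at the right singular vector of $V$ for $\sigma=\sigma_{\min}(V)$. Since $W_R=EV$, $W_2=B_2V$ and $W_U=V^{-1}B_U$, we get $c\sigma^{-2}\le C\sigma^2+C$. Thus $\sigma\ge c$, which closes the induction.

The gradient formulas now give $\|\Gamma\|\le C\|V\|g$. By (8) and (10), eventually
$$g_t^2\ge cL_t/\|V^{(t)}\|^2\ge4L_t/\tau_t .$$
Lemma 2 with $a=2$ shows that $L_t\to0$ and that the trajectory has finite length. Hence $V^{(t)}$ is bounded and $g_t^2\gtrsim L_t$, and (9) completes the proof. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

We keep only the first row of the loss and use the notation of Lemma 3. Put $h^\star=h_{A^\star,E^\star}$ and $z=xW_R+m_AW_V$. Choose a ball $\Omega$ about $X=0$ on which the density is bounded below and $\|h^\star\|\le\kappa$ for every admissible teacher.

By Kirszbraun's theorem, the inverse of $\Psi^\star$ restricted to $\{\|h\|\le\kappa\}$ extends to a $\kappa^{-1}$-Lipschitz map on $\mathbb R^d$. Composing with this extension gives
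$$\mathcal L\ge c\inf_\psi\|h^\star-\psi(z)\|_{L^2(\Omega)}^2 .$$

Suppose that (4) fails for every $c_0$. Then there are teachers, students and Borel maps $\psi_n$ with
$$
\|h_n^\star-\psi_n(z_n)\|_{L^2(\Omega)}=o(\epsilon_n), \tag{14}
$$
where $\epsilon_n^2\in(0,1]$ is the minimum in (4). We pass to subsequences freely. In particular, $(A_n^\star,E_n^\star)\to(A^\star,E^\star)$, and $h^\star$ now denotes the limiting teacher.

Choose a $d$-dimensional subspace of $\mathbb R^d\times\operatorname{range}(W_{V,n})$ that contains the columns of $\binom{W_{R,n}}{W_{V,n}}$. Let the columns of $\binom{J_n}{K_n}$ be an orthonormal basis of it. Then $z_n$ is a linear function of
$$w_n=xJ_n+m_{A_n}K_n .$$
If $K_n$ is invertible, so is $W_{V,n}$, and $E_n:=W_{R,n}W_{V,n}^{-1}=J_nK_n^{-1}$. We may assume that $\binom{J_n}{K_n}$ converges to $\binom JK$, which has rank $d$.

**Step I: $A_n$ is bounded.** Otherwise, we may assume that $\|A_n\|\to\infty$ and $A_n/\|A_n\|\to\bar A\ne0$. Choose $x$ with $x\bar A\neq0$, let $x_2$ be a large positive multiple of $x\bar A$, and set the other tokens to zero. Then $j=2$ is the unique maximizer of $x\bar Ax_j^\top$. This stays true when the input is scaled down to a point $X^0\in\Omega$ as close to $0$ as we wish.

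Near $X^0$, the other softmax weights and their derivatives are $O(\|A_n\|e^{-c\|A_n\|})$. Hence $w_n\to xJ+x_2K$ in $C^1$ there. By Lemma 4, $h^\star$ does not depend on $x_3$ near $X^0$. But $\partial h^\star/\partial x_3=I/M$ at $X=0$, so this is impossible for $X^0$ close to $0$.

**Step II: The student converges to the teacher.** Let $A_n\to A$ and $w=xJ+m_AK$. The linear part $xJ+\bar xK$ of $w$ is onto. By Lemma 4, $h^\star=\psi(w)$ near $0$ for a $C^1$ map $\psi$.

Comparing linear parts gives $E^\star=JT$ and $I=KT$, where $T=D\psi(0)$. Thus $K$ is invertible, $W_{V,n}$ is invertible for large $n$, and $E_n\to E^\star$.

Near $0$, $h^\star$ is therefore a function of $wK^{-1}=h_{A,E^\star}$. Both equal $\bar x$ when $x=0$, so this function is the identity near $0$. Lemma 3 gives $A=A^\star$. Hence $\epsilon_n\to0$.

**Step III: Linearization.** We may assume that $(A_n^\star-A_n,E_n^\star-E_n)/\epsilon_n$ converges to a pair $(\dot A,\dot E)$ of norm one. Put $h_n=h_{A_n,E_n}$. Then $f_n=(h_n^\star-h_n)/\epsilon_n$ converges uniformly on $\Omega$ to $f$, the derivative of $h_{A,E}$ at $(A^\star,E^\star)$ in the direction $(\dot A,\dot E)$.

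Since $z_n=h_nW_{V,n}$, (14) says that $f_n$ is within $o(1)$ in $L^2$ of a function of $h_n$. By Lemma 4, $f=\psi(h^\star)$ near $0$ for some $\psi$. When $x=0$ we have $f=0$ and $h^\star=\bar x$, so $\psi$ vanishes near $0$. Hence $f$ vanishes near $0$. Lemma 3 gives $(\dot A,\dot E)=0$, a contradiction. ∎

*Proof of Corollary 1.* (i) By (4), $W_V$ is invertible along the path, so the sign of its determinant is constant. If $\det E\det E^\star\le0$, the segment from $E^\star$ to $E$ contains a singular matrix. Hence $\|E-E^\star\|_F\ge\sigma_{\min}(E^\star)$, and (4) gives the bound.

With an embedding $W_E$, apply Theorem 2 to the triple $(W_EAW_E^\top,\ W_EW_V,\ \beta W_E)$. Both $W_E$ and $W_V$ stay invertible, and again $\det E=\beta^d/\det W_V$. For even $d$ and any real $\beta$, this is zero or has the sign of $\det W_V$.

(ii) Suppose that $\mathcal L_t\le K\tau_t^{-1/2}$ for all large $t$. Lemma 2(ii) gives $\|W_V^{(t)}\|\le C\sqrt K\tau_t^{1/4}+O(1)$ with $C$ absolute. Since $E^\star$ is singular, (4) eventually gives $\mathcal L_t\ge c_0\beta^2/\|W_V^{(t)}\|^2$. Hence $C^2K^2\ge c_0\beta^2$. ∎

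## Appendix E. Proof of Theorem 3

**Step I: A reference trajectory.** Take the teacher $\xi^{\rm avg}$, and consider the parameters
$$W_Q=W_K=0,\quad W_1=0,\quad W_2=0,\quad W_V=(w-\beta)I,\quad W_U=uI .$$
The gradients in $W_Q$, $W_K$ and $W_1$ vanish, because each contains a zero factor. The gradient in $W_2$ vanishes because the hidden features are constant and the prediction error has mean zero. As in (5), the loss in the two remaining matrices is
$$\frac\omega2\|W_U\|_F^2+\frac12\|(\beta I+W_V)W_U-I\|_F^2 .$$
A gradient flow $\bar\Theta(\tau)$ from $\Theta=0$ is therefore given by
$$
\dot u=-\omega u+w(1-uw),\qquad\dot w=u(1-uw),\qquad(u,w)(0)=(0,\beta).
$$

The region $\{u\ge0,\ w\ge\beta,\ uw\le1\}$ is invariant. Indeed, $\dot w\ge0$ in it, $\dot u=w>0$ when $u=0$, and $\frac{d}{d\tau}(uw)=-\omega$ when $uw=1$. The region contains no critical point, so the trajectory is unbounded. Thus $w\to\infty$ and $u\le1/w\to0$.

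Since $\int\dot u^2<\infty$, we have $w(1-uw)=\dot u+\omega u\to0$ along a sequence of times. The loss is monotone, so it tends to $0$. Fix $T$ such that the loss is below $c_0/2$ and $w\ge\beta+1$ from time $T$ on.

**Step II: Perturbation.** In the backpropagation formulas, every factor except $\phi_r'$ is locally Lipschitz in $(\Theta,\xi^\star)$, with a constant polynomial in $\|X\|$. The factor $\phi_r'$ is bounded, and every term containing it also contains $W_2$, which vanishes on $\bar\Theta$. Hence, for $\tau\le T+1$ and $\|\Theta-\bar\Theta(\tau)\|\le1$,
$$
\|\nabla\mathcal L_{\xi^\star}(\Theta)-\nabla\mathcal L_{\xi^{\rm avg}}(\bar\Theta(\tau))\|\le C\big(\|\Theta-\bar\Theta(\tau)\|+\varepsilon\big).
$$
The error $e_t=\|\Theta^{(t)}-\bar\Theta(\mu t)\|$ therefore satisfies $e_{t+1}\le(1+C\mu)e_t+C\mu(\varepsilon+\mu)$. It follows that $e_t=O(\varepsilon)$ for $t\le\lceil T/\mu\rceil$. For small $\varepsilon$, the last iterate has $\mathcal L<c_0$ and $\det W_V>0$.

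The teacher's readout multiplies distances by at least $(1-\varepsilon^2)(1-\varepsilon)\ge1/2$. So Corollary 1(i) applies and gives the second claim. ∎

## Appendix F. Proof of Lemma 1

We drop the superscript $\circ$. Let $\dot\xi$ be a direction in which the derivative of $G_\xi(X)$ vanishes for every $X$. Write $\Psi(h)=(\phi_r(hB_1)B_2+h)B_U$ and $h=h_{A,E}(X)$. The first row gives
$$\dot\Psi(h)+\dot h\,D\Psi(h)=0 .$$
When $x=0$, we have $\dot h=0$, and $h=\bar x$ is arbitrary. Hence $\dot\Psi\equiv0$. Since $D\Psi(0)$ is invertible, $\dot h=0$ near $X=0$, and Lemma 3 gives $\dot A=\dot E=0$.

Let $b_j$ be the columns of $B_1$, and let $a_j\neq0$ be the rows of $B_2B_U$. The identity $\dot\Psi\equiv0$ reads
$$
\sum_l\big[\phi_r'(hb_l)(h\dot b_l)a_l+\phi_r(hb_l)\dot a_l\big]+h\dot B_U=0 .
$$
Fix $j$. Choose row vectors $v_1,\dots,v_{d_1}$ with $v_lb_j=1$ for all $l$ and $v_lb_l=0$ for $l\ne j$. Differentiating twice along each $v_l$ removes all terms but the $j$-th. With $k=2d_1$, this leaves
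$$
\phi_r^{(k+1)}(hb_j)(h\dot b_j)a_j+\phi_r^{(k)}(hb_j)\Big(\dot a_j+2\sum_l(v_l\dot b_j)a_j\Big)=0 .
$$

If $\dot b_j$ is not a multiple of $b_j$, varying $h\dot b_j$ with $hb_j$ fixed gives $\phi_r^{(k+1)}\equiv0$. If it is a nonzero multiple, then $f=\phi_r^{(k)}$ solves $yf'(y)=\nu f(y)$ for a constant $\nu$, so its Taylor series at $0$ has at most one term. In both cases $\phi_r$ would be a polynomial. Therefore $\dot b_j=0$, and then $\dot a_j=0$. It follows that $\dot B_U=0$ and $\dot B_2=0$, so $\dot\xi=0$.

The kernels of the Jacobians at individual inputs thus have trivial intersection. Some $\dim\xi=3d^2+2dd_1$ of them already do. The Gram determinant of the stacked Jacobian is then a nonzero analytic function of $(X_1,\dots,X_P)$, so it vanishes only on a null set. ∎

## Appendix G. Technical Tools Used in the Proofs

**Lemma 2.** *Let $\Delta_t,g_t\ge0$ and $0<\mu_t\le1$ satisfy $\Delta_{t+1}\le\Delta_t-\frac12\mu_tg_t^2$, and put $\Lambda_t=\sum_{j<t}\mu_jg_j$. In (ii) and (iii), assume $\tau_t\to\infty$.*

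*(i) $\Lambda_t\le\sqrt{2\Delta_0\tau_t}$.*

*(ii) Suppose that $\Delta_t\le K\tau_t^{-a}$ for all large $t$. If $0<a<1$, then $\Lambda_t\le C_a\sqrt K\tau_t^{(1-a)/2}+O(1)$. If $a>1$, then $\Lambda_t$ is bounded.*

*(iii) Let $0<a\le2$ and $b>0$. If $g_t^2\ge\min\{4\Delta_t/\tau_t,\ b\Delta_t^{1+1/a}\}$ for all large $t$, then $\Delta_t\lesssim\tau_t^{-a}$.*

*Proof.* Part (i) is the Cauchy–Schwarz inequality.

For (ii), consider the indices with $2^k\le\tau_j<2^{k+1}$, for large $k$. Over these indices, $\sum\mu_j\le2^{k+1}$ and $\sum\mu_jg_j^2\le2K2^{-ak}$. Hence $\sum\mu_jg_j\le2\sqrt K\,2^{k(1-a)/2}$, and we sum over $k$.

For (iii), let $y_t=\tau_t^a\Delta_t$ and take $t$ large. If $y_t\ge(4/b)^a$, then $g_t^2\ge4\Delta_t/\tau_t$, so
$$y_{t+1}\le y_t(1+\mu_t/\tau_t)^a(1-2\mu_t/\tau_t)\le y_t .$$
Otherwise $y_{t+1}\le2^a(4/b)^a$. Thus $y_t$ is bounded. ∎

The next lemma uses the fact that a zero token attends uniformly, which is also exploited in [19].

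**Lemma 3.** *Let $X$ have rows $x=x_1,\dots,x_M$, with mean $\bar x$ and covariance $\Sigma=\frac1M\sum_j(x_j-\bar x)^\top(x_j-\bar x)$. Let $m_A$ be the first row of $S_A(X)X$, and put $h_{A,E}=xE+m_A$. Then $h_{A,E}=\bar x$ whenever $x=0$. The Taylor polynomial of $h_{A,E}$ of degree three at $X=0$ is*
$$\bar x+xE+xA\Sigma ,$$
*and it is an injective affine function of $(A,E)$.*

*Proof.* The $j$-th softmax weight is $\frac1M\big(1+xA(x_j-\bar x)^\top\big)+O(\|X\|^4)$, and it equals $1/M$ when $x=0$. This gives the first two claims.

The linear term determines $E$. For $x_2=\dots=x_M=x+y$, the cubic term is $\frac{M-1}{M^2}(xAy^\top)y$, which determines $A$. ∎

**Lemma 4.** *On a Euclidean ball about $X^0$, let $w_n\to w$ in $C^1$, and let continuous maps $f_n$ converge uniformly to $f\in C^1$. Suppose that $Dw(X^0)$ is onto and that $\|f_n-\psi_n\circ w_n\|_{L^2}\to0$ for some Borel maps $\psi_n$. Then $f=\psi\circ w$ near $X^0$ for a $C^1$ map $\psi$.*

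*Proof.* Choose a linear map $\pi$ such that $\chi=(w,\pi)$ has an invertible derivative at $X^0$, and put $\chi_n=(w_n,\pi)$. On a smaller ball and for large $n$,
$$\|D\chi_n-D\chi(X^0)\|\le\tfrac12\sigma_{\min}(D\chi(X^0)).$$
By the inverse function theorem, the maps $\chi_n$ are uniformly bi-Lipschitz there, and their images contain a fixed product of balls about $\chi(X^0)$. On this product, $\chi_n^{-1}\to\chi^{-1}$ uniformly.

After a change of variables, $f\circ\chi^{-1}(u,v)$ is the $L^2$ limit of the functions $\psi_n(u)$. Functions of $u$ alone form a closed subspace of $L^2$. Hence the $C^1$ map $f\circ\chi^{-1}$ does not depend on $v$, and it defines $\psi$. ∎
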